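# BLIND MULTI-BAND RECONSTRUCTION FROM MOMENTS OF ORDER $2d$ WITH $2N+\lfloor N/d\rfloor$ COSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal with $N$ unknown bands of width at most $B$ is determined by $2N$ cosets of a universal multi-coset sampler, each of rate $B$. The continuous-to-finite method of Mishali and Eldar finds the occupied spectrum slices from a single correlation matrix, but its guarantee asks for $4N$ cosets. In this paper, we ask how many cosets such a one-step reduction really needs. We treat complex signals and noiseless samples, and require success on every signal. We show that the moments of order $2d$ of the sampled spectra determine the occupied slices for every universal pattern with $2N+\lfloor N/d\rfloor$ cosets. With fewer cosets, there are universal patterns for which no function of these moments does so. In particular, the original method needs exactly $3N$ cosets, and a guarantee for all universal patterns at the minimal rate requires order $2N+2$. Order four is enough if the bands are at least $B$ apart. We then ask whether a well-chosen pattern helps when only the correlation matrix is kept. For periods $L\ge5N$, no universal pattern succeeds with fewer than $\lfloor5N/2\rfloor$ cosets, while $\lfloor8N/3\rfloor$ consecutive cosets suffice.

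*Index Terms*— Continuous-to-finite reduction, higher-order moments, joint sparsity, multi-coset sampling, spectrum-blind reconstruction.

## 1. INTRODUCTION

A wideband receiver often observes a few narrow transmissions at unknown carriers. Multi-coset sampling acquires such a signal by keeping $p$ out of every $L$ Nyquist samples. This divides the spectrum into $L$ slices and gives $p$ linear equations on them at each frequency of one slice. If there are $N$ bands, none wider than a slice, each of these systems has an $N$-sparse solution. Thus $p=2N$ cosets determine the signal. When the slice width equals the band width $B$, the rate is $2NB$, which is the minimum for blind sampling [2]. However, there is a continuum of systems to solve.

Mishali and Eldar [1],[2] replace this continuum by one multiple-measurement-vectors (MMV) problem, built from a $p\times p$ correlation matrix $\mathbf Q$. A correlation matrix was used for blind reconstruction earlier by Feng and Bresler [3], and the reduction later became the support-recovery stage of the modulated wideband converter [4]. A band may straddle two slices, so the joint support has up to $2N$ elements. The resulting guarantee requires $p\ge4N$ [1, Theorem 3].

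Several approaches address this factor of two. Rank conditions for MMV [5],[6] improve the count for signals of high rank, but give only $4N-1$ in the worst case. The SBR2 algorithm [2] works with $2N$ cosets by repeating the reduction within a bisection, and fails on certain signals. Finer slices lower the rate at the price of more cosets. Block models and pattern selection are studied in [7]. The recent converter of [8] reaches the minimal rate by tuning additional channels to the estimated carriers, under a lower bound on the band widths. To our knowledge, the number of cosets that the one-step reduction itself needs has not been determined.

In this paper, we determine it. We view $\mathbf Q$ as the first in a sequence of matrices $\mathbf Q_d$, which hold the moments of order $2d$ of the sampled spectra. Our main contribution is that

$$p\ge2N+\lfloor N/d\rfloor$$

is the exact condition for $\mathbf Q_d$ to identify the support of every signal under every universal pattern. For $d=1$ it is achieved by the algorithm of [1] without modification, so $4N$ can be replaced by $3N$.

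We also study what the best pattern can achieve from $\mathbf Q$ alone. For $L\ge5N$, every universal pattern needs at least $\lfloor5N/2\rfloor$ cosets, whatever the decoder. On the other hand, $\lfloor8N/3\rfloor$ consecutive cosets suffice. Hence the MMV step, which uses only the range of $\mathbf Q$, discards useful information.

All results concern complex signals and exact data. The sufficient conditions hold whenever the slices are at least as wide as the bands. The necessary conditions are for slices of width exactly $B$, the choice that gives the lowest rate in [1].

The paper is organized as follows. Section 2 introduces a family of priors between joint and vector sparsity, and Section 3 gives the corresponding finite problem. The trade-off for multi-band signals is proved in Section 4. Section 5 treats recovery from $\mathbf Q$ alone.

## 2. SPARSITY MODEL OF ORDER $d$

### 2.1. Problem formulation

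As in [1], consider

$$\mathbf y(\lambda)=\mathbf A\mathbf x(\lambda),\quad\lambda\in\Lambda,\tag{1}$$

where $\mathbf A$ is a known complex $p\times L$ matrix, $\Lambda$ is a measure space, and the entries $x_j$ belong to $L^2(\Lambda)$. Statements about all $\lambda$ are understood up to a null set. Let $I(\mathbf v)$ be the set of non-zero positions of a vector $\mathbf v$. The *support* of $\mathbf x$ is $S=\{j:x_j\ne0\text{ in }L^2\}$. The Kruskal-rank $\sigma(\mathbf A)$ is the largest $q$ for which any $q$ columns of $\mathbf A$ are independent.

For $|J|\le\sigma(\mathbf A)$, let $\mathbf A_J$ consist of the columns indexed by $J$. Let $\mathbf P_J$ be the $L\times p$ matrix that equals $\mathbf A_J^\dagger$ on the rows in $J$ and is zero elsewhere. If $|S|\le\sigma(\mathbf A)$ then $\mathbf x=\mathbf P_S\mathbf y$, so it is enough to find $S$. We wish to find it from the single matrix

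$$\mathbf Q_d=\int_\Lambda\frac{\mathbf y(\lambda)^{\otimes d}\,\big(\mathbf y(\lambda)^{\otimes d}\big)^H}{\|\mathbf y(\lambda)\|^{2d-2}}\,d\lambda,\tag{2}$$

where the integrand is zero when $\mathbf y(\lambda)=0$. The denominator only ensures convergence, and may be dropped when $\mathbf y$ is bounded.

The matrix of [1] is $\mathbf Q=\mathbf Q_1$, which is a partial trace of $\mathbf Q_d$. Since $\mathbf w^H\mathbf Q\mathbf w=\int|\mathbf w^H\mathbf y|^2$, its range is the smallest subspace containing all $\mathbf y(\lambda)$. By a *moment of order $n$* we mean the integral of a monomial of degree $n$ in the entries of $\mathbf y$ and their conjugates.

### 2.2. Uniqueness priors

Call a set $J$ *occupied* if $J\subseteq I(\mathbf x(\lambda))$ on a set of positive measure.

**Definition 1** *The function $\mathbf x$ is $(K,d)$-sparse if $|J|\le K$ for every set $J$ all of whose subsets of size at most $d$ are occupied.*

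For $d=1$ this is the joint sparsity prior $|S|\le K$. For every $d$ it implies that each $\mathbf x(\lambda)$ is $K$-sparse, because $I(\mathbf x(\lambda))$ is occupied for almost every $\lambda$. For $d>K$ it is equivalent to this vector sparsity prior.

## 3. CONTINUOUS TO FINITE TRANSFORMATION

Tensor powers are a standard way to find the polynomials that vanish on a union of subspaces [9], and higher-order statistics are long established in array processing [10]. Here they are used to test Definition 1, with no statistical assumption.

**Definition 2** *Given $K$ and $d$, a set $J$ is admissible if $|J|\le\sigma(\mathbf A)$, the range of $\mathbf Q$ lies in that of $\mathbf A_J$, and $\mathbf z=\mathbf P_J\mathbf y$ is $(K,d)$-sparse.*

Admissibility can be decided from $\mathbf Q_d$. Indeed, the diagonal entries of $\mathbf P_J^{\otimes d}\mathbf Q_d(\mathbf P_J^{\otimes d})^H$ are

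$$\int_\Lambda|z_{j_1}|^2\cdots|z_{j_d}|^2\,\|\mathbf y\|^{2-2d}\,d\lambda,$$

and such an entry is positive exactly when $\{j_1,\dots,j_d\}$ is occupied for $\mathbf z$. Finding the smallest admissible set is therefore a finite problem. Like the MMV problem of [1], it is combinatorial.

**Theorem 1** *Suppose that every $\mathbf x(\lambda)$ is $k$-sparse and that $\mathbf x$ is $(K,d)$-sparse. If $\sigma(\mathbf A)\ge\max\{k+K,|S|\}$, then $S$ is admissible and is contained in every admissible set.*

*Proof.* The set $S$ is admissible since $\mathbf P_S\mathbf y=\mathbf x$. If $J$ is admissible, the range condition gives $\mathbf A\mathbf z(\lambda)=\mathbf y(\lambda)$. Then $\mathbf x(\lambda)-\mathbf z(\lambda)$ is a null vector of $\mathbf A$ with at most $k+K$ non-zero entries. Hence $\mathbf x=\mathbf z$ and $S\subseteq J$. ∎

**Corollary 1** *Suppose that every $\mathbf x(\lambda)$ is $k$-sparse, $|S|\le K$ and $\sigma(\mathbf A)\ge k+K$. If $\mathbf Q=\mathbf V\mathbf V^H$, then $\mathbf V=\mathbf A\mathbf U$ has a unique solution with the fewest non-zero rows, and these rows are indexed by $S$.*

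*Proof.* The matrix $\mathbf P_S\mathbf V$ is a solution supported in $S$. The row support of any solution with at most $K$ non-zero rows is admissible for $d=1$, so it contains $S$. Finally, $\mathbf A_S$ is injective. ∎

Thus the condition $\sigma(\mathbf A)\ge2K$ of [1, Theorem 2] can be weakened whenever $k<K$.

## 4. APPLICATION: MULTI-BAND SIGNALS

### 4.1. Formulation

Let $x(t)$ have finite energy and a spectrum $X$ supported in $[0,1/T)$. Fix $L\le1/(BT)$ and measure frequency in units of $1/(LT)$. The spectrum then consists of the slices $[j,j+1)$, $0\le j<L$. Let $\mathcal M$ be the class of signals for which $X$ vanishes outside at most $N$ disjoint half-open intervals, each of width at most $1$. This class contains that of [1], and equals it when $L=1/(BT)$.

Let $\iota$ be the imaginary unit and write $\omega^t=\exp(2\pi\iota t/L)$. Up to a constant, the spectra of the cosets with pattern $C=\{c_0,\dots,c_{p-1}\}$ satisfy [11]

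$$\mathbf y(f)=\mathbf A\mathbf x(f),\qquad\mathbf A_{ij}=\omega^{c_ij},\qquad x_j(f)=X(f+j),\qquad f\in[0,1).\tag{3}$$

The pattern is *universal* if $\sigma(\mathbf A)=p$. We will use the following consequence of universality.

**(U)** If $|\Omega|=p+n$ with $n\ge1$, the null vectors of $\mathbf A$ supported in $\Omega$ form a space of dimension $n$, and a non-zero one has at most $n-1$ zeros in $\Omega$. Hence any $n$ coordinates in $\Omega$ are independent on this space. Any $n-1$ positions form the exact zero set in $\Omega$ of some null vector, and some null vector has no zeros in $\Omega$.

We associate a graph with each $x\in\mathcal M$. First discard any part of a band that lies in a slice where that band has no energy. The vertex set is $S$. A band within one slice is a loop, and a band that meets slices $j$ and $j+1$ is an edge. If the left end of such a band is $j+a$, we call $a$ its *cut*. The band contributes

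$$\text{to }x_j(f)\text{ only for }f\ge a,\qquad\text{to }x_{j+1}(f)\text{ only for }f<a.\tag{4}$$

Consequently, a connected component with $\mu$ bands has at most $\mu+1$ vertices, and at most $\mu$ of them are non-zero at any $f$. In particular, $\mathbf x(f)$ is $N$-sparse and $|S|\le2N$, as noted in [2].

### 4.2. Spectrum-blind reconstruction

**Theorem 2** *Let $x\in\mathcal M$ and let $C$ be universal.*

1. *If $p\ge2N+\lfloor N/d\rfloor$, then $S$ is the smallest admissible set for $K=N+\lfloor N/d\rfloor$.*
2. *If $p\ge3N$, then $S$ is the row support of the unique sparsest solution of $\mathbf V=\mathbf A\mathbf U$, where $\mathbf Q=\mathbf V\mathbf V^H$.*
3. *If $p\ge2N$ and the gaps between the bands are at least one slice wide, then $S$ is the smallest admissible set for $K=N$, $d=2$.*

*Proof.* Let $J$ be a set whose subsets of size at most $d$ are all occupied. Then $J\subseteq S$. A component with $\mu$ bands contributes at most $\mu$ elements to $J$, unless it has $\mu+1$ vertices that all lie in $J$. These vertices do not form an occupied set, so this requires $\mu\ge d$. At most $\lfloor N/d\rfloor$ components are that large. Thus $\mathbf x$ is $(N+\lfloor N/d\rfloor,d)$-sparse, and Theorem 1 with $k=N$ gives the first claim.

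The second claim is Corollary 1 with $k=N$ and $K=2N$.

In the third case no slice meets two bands, so every component has $\mu=1$. The count above shows that $\mathbf x$ is $(N,2)$-sparse, and Theorem 1 applies. ∎

Taking $d=N+1$ recovers every signal of $\mathcal M$ from $2N$ cosets by one finite problem.

For $C=\{0,\dots,3N-1\}$ the search can be avoided by combining Prony's method with spatial smoothing [12]. Consider the linear equations

$$\sum_{l=0}^{2N}h_l\,v_{i+l}=0,\qquad0\le i<N,\quad\mathbf v\in\operatorname{range}\mathbf Q,$$

for a polynomial $h(z)=\sum h_lz^l$. They state that $\sum_j\omega^{ij}h(\omega^j)x_j(f)=0$ for $i<N$ and all $f$. Since $\mathbf x(f)$ is $N$-sparse, this holds exactly when $h(\omega^j)=0$ for all $j\in S$. As $|S|\le2N$, the common roots of the solutions are precisely $\omega^j$, $j\in S$.

### 4.3. Necessary number of cosets

The next theorem shows that the first part of Theorem 2 cannot be improved by any other use of the moments.

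**Theorem 3** *Let $p<2N+\lfloor N/d\rfloor$ and let $L>4N$ be prime. There are a universal pattern with $p$ cosets and two non-zero signals in $\mathcal M$ that have disjoint supports, the same $\mathbf Q_d$, and the same moments of all orders up to $2d+1$.*

*Proof.* If $p<2N$, take consecutive cosets and, by (U), a null vector with exactly $2N$ non-zero entries. Write it as $\mathbf x-\mathbf x'$, where $\mathbf x,\mathbf x'$ have disjoint supports of size $N$. As constant functions of $f$, they define two signals with the same samples.

Now let $m=\lfloor N/d\rfloor$ and $2N\le p<2N+m$. We place the measurements of both signals on one curve of degree $m$, at interlacing points.

*The pattern.* Take $c_i=2mi\bmod L$. Denote by $[s]$ the slice $j$ with $2mj\equiv s\pmod L$. Column $[s]$ of $\mathbf A$ is $(\omega^{si})_{0\le i<p}$, so $\mathbf A$ is a Vandermonde matrix with distinct nodes and $C$ is universal. The slices $[1],\dots,[2N+2m]$ are distinct and differ from slice $0$. Hence

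$$[s+2m]=[s]+1,\qquad1\le s\le2N,$$

with no wrap-around.

*The curve.* Define

$$\Phi(z)=\prod_{s=1}^{2N+2m}(z-\omega^s),\qquad q_\zeta(z)=\prod_{l=0}^{m-1}(z-\zeta\omega^{2l}).$$

For $i<p$, the degree of $z^iq_\zeta(z)$ is at most $\deg\Phi-2$. The residues of $z^iq_\zeta/\Phi$ therefore sum to zero:

$$\sum_{s=1}^{2N+2m}\omega^{si}\,\frac{q_\zeta(\omega^s)}{\Phi'(\omega^s)}=0.\tag{5}$$

Let $\mathbf u(\zeta)$ have the entry $q_\zeta(\omega^s)/\Phi'(\omega^s)$ at $[s]$ for odd $s$ in this range, and zeros elsewhere. Define $\mathbf u'(\zeta)$ in the same way for even $s$, with the opposite sign. By (5),

$$\mathbf v(\zeta):=\mathbf A\mathbf u(\zeta)=\mathbf A\mathbf u'(\zeta),$$

and $\mathbf v$ is a polynomial of degree at most $m$ in $\zeta$.

For $1\le r\le2N+2$, let $\mathbf u_r$ be $\mathbf u(\omega^r)$ if $r$ is odd and $\mathbf u'(\omega^r)$ if $r$ is even. Its non-zero entries are at the $N$ slices $[s]$ with

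$$s\equiv r\pmod2,\qquad s<r\ \text{ or }\ s\ge r+2m.\tag{6}$$

In particular, $\mathbf v_r=\mathbf v(\omega^r)=\mathbf A\mathbf u_r$ is non-zero.

*The weights.* There are $\alpha_1,\dots,\alpha_{2N+2}>0$ such that

$$\sum_{r\text{ odd}}\alpha_rh(\omega^r)=\sum_{r\text{ even}}\alpha_rh(\omega^r)\tag{7}$$

for all trigonometric polynomials $h$ of degree at most $N$. This is the classical alternation property [13], which we verify. The real trigonometric polynomials of this degree have dimension $2N+1$, so their values at the $2N+2$ angles $\varphi_r=2\pi r/L$ obey a non-trivial real linear relation. Apply it to $\prod_{l\ne r,r+1}\sin((\varphi-\varphi_l)/2)$. This function is non-zero at only two of the angles, $\varphi_r$ and $\varphi_{r+1}$, and has the same sign at both. Hence each coefficient of the relation is a negative multiple of the previous one, which gives (7).

On the unit circle, the entries of $\mathbf v^{\otimes d}(\mathbf v^{\otimes d})^H$ are trigonometric polynomials of degree at most $md\le N$. Thus

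$$\sum_{r\text{ odd}}\alpha_r\mathbf v_r^{\otimes d}(\mathbf v_r^{\otimes d})^H=\sum_{r\text{ even}}\alpha_r\mathbf v_r^{\otimes d}(\mathbf v_r^{\otimes d})^H.\tag{8}$$

Scale the weights so that both sides have trace one.

*The signals.* Partition $[0,1)$ from left to right into intervals $F_1,F_3,\dots,F_{2N+1}$ of lengths $|F_r|=\alpha_r\|\mathbf v_r\|^{2d}$, and set

$$\mathbf x(f)=\exp(2\pi\iota f/|F_r|)\,\mathbf u_r/\|\mathbf v_r\|,\qquad f\in F_r.$$

Define $\mathbf x'$ in the same way from a second partition $F_2,F_4,\dots,F_{2N+2}$. The two supports are disjoint.

For $1\le s\le2N$, let $a_s$ be the right end of $F_s$, and let band $s$ be the unit interval starting at $[s]+a_s$. It meets slices $[s]$ and $[s+2m]$. Bands of the same parity are disjoint, because $a_{s-2m}<a_s$. A non-zero entry in (6) belongs to band $s$ if $s<r$, and to band $s-2m$ if $s\ge r+2m$. Hence the $N$ odd bands carry $x$ and the $N$ even bands carry $x'$, so both signals lie in $\mathcal M$.

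The two sides of (8) are the matrices $\mathbf Q_d$ of these signals. Both measurement vectors have norm one at every $f$. A moment with $n\le d$ conjugated and $n$ unconjugated factors is therefore an entry of a partial trace of $\mathbf Q_d$. A moment with unequal numbers of the two kinds of factors vanishes, since the phase makes a full turn on each $F_r$. This covers all orders up to $2d+1$. ∎

Theorem 3 uses a particular pattern. For the finite problem of Section 3, the same count is necessary for every universal pattern.

**Proposition 1** *Let $m=\lfloor N/d\rfloor$, $K=N+m$, $L\ge4N$ and $2N\le p<2N+m$. For every universal pattern, some non-zero $x\in\mathcal M$ has an admissible set that is disjoint from $S$ and of the same size.*

*Proof.* Take $m$ unit bands with cut $1/2$ and $N-m$ bands that fill one slice each, on $K$ distinct slices. Let $J$ consist of $K$ other slices. On each half of $[0,1)$ the bands allow $N$ entries of $\mathbf x(f)$ to be non-zero. Since $N+K>p$, by (U) these entries can be given constant non-zero values such that $\mathbf A\mathbf x(f)$ lies in the range of $\mathbf A_J$. Then $|S|=K$ and $J$ is admissible. ∎

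In particular, for $L\ge4N$ and any universal pattern, the algorithm of [1] recovers all of $\mathcal M$ if and only if $p\ge3N$.

## 5. APPLICATION: RECOVERY FROM THE CORRELATION MATRIX

We now keep $d=1$ and allow the designer to choose both the pattern and the decoder. We regard the slices $x_j$ as vectors in $L^2[0,1)$, so that $\mathbf Q$ is the Gram matrix of the vectors $y_i=\sum_j\mathbf A_{ij}x_j$.

### 5.1. A lower bound for every universal pattern

**Theorem 4** *Let $L\ge5N$ and $p<\lfloor5N/2\rfloor$. For every universal pattern there are two signals in $\mathcal M$ with the same $\mathbf Q$ and different supports. In each of them, the gaps between the bands are at least one slice wide.*

Hence, for $N\ge2$ and $L\ge5N$, the value $d=2$ in the third part of Theorem 2 is the smallest possible for every universal pattern.

The proof uses the fact that (4) restricts the Gram matrix of the slices only through a triangular pattern of zeros. This is a form of the chordal decomposition of positive semi-definite matrices [14].

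**Lemma 1** *Let $\xi_i,\eta_i$, $1\le i\le n$, lie in a finite dimensional inner product space $H$, with $\xi_i\perp\eta_j$ for $j\le i$. Given $0<a_1<\dots<a_n<1$, there is an isometry of $H$ into $L^2[0,1)$ under which $\xi_i$ is supported in $[a_i,1)$ and $\eta_i$ is supported in $[0,a_i)$.*

*Proof.* Put $H_i=\operatorname{span}(\eta_1,\dots,\eta_i)$, with $H_0=0$ and $H_{n+1}=H$. Put $a_0=0$ and $a_{n+1}=1$. Embed $H_{i+1}\ominus H_i$ in $L^2[a_i,a_{i+1})$ for $0\le i\le n$. The claim follows since $\eta_i\in H_i$ and $\xi_i\perp H_i$. ∎

*Proof of Theorem 4.* For $p<2N$, argue as at the start of the proof of Theorem 3, using non-adjacent slices. Otherwise put $s=p-2N+1$, so that $1\le s\le N/2$. Let $\Omega$ consist of the following groups of consecutive slices:

- $s$ triples $(h_c,t_c,h'_c)$;
- $s$ pairs $(u_i,v_i)$ and $s$ pairs $(u'_i,v'_i)$;
- $2(N-2s)$ single slices.

Separate the groups by unused slices. This takes at most $4N+2s\le L$ slices in total. The signal $x$ will have the edges $(h_c,t_c)$ and $(u_i,v_i)$, and $x'$ will have the edges $(t_c,h'_c)$ and $(u'_i,v'_i)$. Each signal also receives half of the single slices, and so has $N$ bands.

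Since $|\Omega|=p+2s+1$, the space $R$ of null vectors supported in $\Omega$ has dimension $2s+1$. We first construct a matrix $\mathbf G\succeq0$ with range $R$ such that

$$\mathbf G_{u'_ih'_c}=0\ \ (\text{all }i,c),\qquad\mathbf G_{u'_iv'_j}=0\ \ (j\le i),\tag{9}$$

$$\mathbf G_{u_iv_j}=0\ \ (j\le i).\tag{10}$$

By (U), there are vectors in $R$ with exactly the following $2s$ zeros in $\Omega$:

- $\mathbf r^a$, $1\le a\le s$, vanishes at every $h'_c$, at $v'_j$ for $j\le a$, and at $u'_i$ for $i>a$;
- $\mathbf w^a$, $0\le a\le s$, vanishes at every $u'_i$, at $v_j$ for $j\le a$, and at $u_i$ for $i>a$.

On the coordinates $u'_i$, the vectors $\mathbf r^a$ form an invertible triangular matrix and all $\mathbf w^a$ vanish. On the coordinates $u_i$, the vectors $\mathbf w^1,\dots,\mathbf w^s$ form such a matrix and $\mathbf w^0$ vanishes. These $2s+1$ vectors are therefore a basis of $R$. For a Hermitian matrix $\Gamma$, set

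$$\mathbf G=\sum_{a=1}^s\mathbf r^a(\mathbf r^a)^H+\sum_{a,b=0}^s\Gamma_{ab}\,\mathbf w^a(\mathbf w^b)^H.$$

Every term satisfies (9). The entry in (10) involves only those $\Gamma_{ab}$ with $a\ge i$ and $b<j$. Among them, $\Gamma_{i,j-1}$ has a non-zero coefficient, and all the others have a larger value of $a-b$. We can thus solve (10) for the entries below the diagonal of $\Gamma$, in decreasing order of $a-b$. The diagonal is still free. Taking it large makes $\Gamma$ positive definite, and then $\mathbf G\succeq0$ has range $R$.

Write $\mathbf G=\mathbf D\mathbf D^H$, where the columns of $\mathbf D$ are a basis of $R$, and let $g_j\in H=\mathbb C^{2s+1}$ be the rows of $\mathbf D$. Then $\sum_j\mathbf A_{ij}g_j=0$. By (U), any $2s+1$ of the vectors $g_j$, $j\in\Omega$, are independent.

Set $x_j=g_j$ on the slices used only by $x$, and $x'_j=-g_j$ on those used only by $x'$. On each shared slice $t_c$, choose $x_{t_c}$ and $x'_{t_c}=x_{t_c}-g_{t_c}$ so that

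$$x_{t_c}\perp g_{h_b}\ \ (b\ge c),\qquad x_{t_c}\perp g_{u_i}\ \ (\text{all }i),\qquad x'_{t_c}\perp g_{h'_b}\ \ (b\le c).\tag{11}$$

This prescribes the inner products of $x_{t_c}$ with $(s-c+1)+s+c=2s+1$ independent vectors, so it is possible. Set all remaining entries to zero. Then $x_j-x'_j=g_j$ for all $j$, and hence $\sum_j\mathbf A_{ij}x_j=\sum_j\mathbf A_{ij}x'_j$.

In each signal, list first the edges within the triples and then the pairs, both by increasing index. Let $\xi$ and $\eta$ be the vectors on the left and right slices of each edge. By (9)–(11), Lemma 1 applies to each signal separately. Its two isometries turn $(x_j)$ and $(x'_j)$ into signals in $\mathcal M$. Isometries preserve Gram matrices, so these signals have the same $\mathbf Q$. Slice $h_1$ lies in the support of $x$ and not in that of $x'$. ∎

### 5.2. Consecutive cosets

**Theorem 5** *Let $C=\{0,\dots,p-1\}$ with $\lfloor8N/3\rfloor\le p\le L$. Any two signals in $\mathcal M$ with the same $\mathbf Q$ have the same support.*

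The two parts of a split band are orthogonal. For consecutive cosets, each orthogonal pair of adjacent slices is worth one more equation. The following lemma makes this precise, by a diagonal dominance argument modeled on Ingham's [15].

**Lemma 2** *Let $g_j$, $j\in\Omega\subseteq\{0,\dots,L-1\}$, be vectors in a Hilbert space, not all zero, with $\sum_j\omega^{ij}g_j=0$ for $0\le i<p$. If $\Omega$ contains $\nu$ disjoint pairs $\{j_b,j_b+1\}$ with $g_{j_b}\perp g_{j_b+1}$, then $|\Omega|-\nu\ge p+1$.*

*Proof.* Write

$$\sum_{j\in\Omega}\frac{g_j}{z-\omega^j}=\frac{q(z)}{\prod_{j\in\Omega}(z-\omega^j)}.$$

The left side is $O(z^{-p-1})$ at infinity, so the vector polynomial $q$ has degree less than $|\Omega|-p$. Also, $q(\omega^j)$ is a non-zero multiple of $g_j$, so $q\ne0$.

Suppose that $\nu\ge|\Omega|-p$. Then $\deg q<\nu$, and Lagrange interpolation gives

$$q(z)=\prod_{b=1}^\nu(z-\omega^{j_b})\sum_{e=1}^\nu\frac{\omega^{j_e/2}\eta_e}{z-\omega^{j_e}},$$

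where $\eta_e$ is a non-zero multiple of $g_{j_e}$. Let $\psi(t)=1/\sin(\pi t/L)$. Evaluating at $z=\omega^{j_b+1}$ shows that $g_{j_b+1}$ is a non-zero multiple of $\sum_e\psi(1+j_b-j_e)\eta_e$. Summing the $\nu$ orthogonality relations and taking the real part, we get

$$\sum_{b,e}M_{be}\langle\eta_e,\eta_b\rangle=0,\qquad M_{be}=\frac{\psi(j_b-j_e+1)-\psi(j_b-j_e-1)}2.\tag{12}$$

The matrix $M$ is real and symmetric, with diagonal $\psi(1)$. Reducing $j_b-j_e$ modulo $L$ does not change $|M_{be}|$. For fixed $b$ and $e\ne b$, the reduced differences $\Delta$ lie in $[2,L-2]$ and are at least $2$ apart. The intervals $(\Delta-1,\Delta+1)$ are thus disjoint subsets of $[1,L-1]$, on which $\psi$ has total variation $2(\psi(1)-1)$. Therefore

$$\sum_{e\ne b}|M_{be}|\le\psi(1)-1<M_{bb}.$$

So $M$ is positive definite, and (12) forces $q=0$, a contradiction. ∎

*Proof of Theorem 5.* Let $x,x'$ have the same $\mathbf Q$ and supports $S\ne S'$. Since $p\ge2N$, we may define

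$$\mathbf g=(\mathbf P_S-\mathbf P_{S'})\mathbf y,\qquad\mathbf g'=(\mathbf P_S-\mathbf P_{S'})\mathbf y'.$$

The entries of $\mathbf g$ and of $\mathbf g'$ have the same Gram matrix. The range of $\mathbf Q$ lies in the ranges of both $\mathbf A_S$ and $\mathbf A_{S'}$, so $\mathbf A\mathbf g=\mathbf A\mathbf g'=0$. Moreover, $\mathbf g=\mathbf x-\tilde{\mathbf x}$, where $\tilde{\mathbf x}=\mathbf P_{S'}\mathbf y$ has the same Gram matrix as $\mathbf x'$. In particular $\tilde{\mathbf x}$ has support $S'$, so the set $E=\{f:\mathbf g(f)\ne0\}$ has positive measure. By universality,

$$|I(\mathbf x(f))\cup S'|\ge p+1,\qquad f\in E.\tag{13}$$

Superimpose the graphs of $x$ and $x'$. The result is a multigraph on $S\cup S'$ with at most $2N$ bands. We assign five counts $w_0,\dots,w_4$ to each of its components, so that each count sums to at least $p+1$ over the components.

Call a component *marked* if it contains slices $j,j+1$ with $g_j\perp g_{j+1}$. Let $w_0$ be its number of vertices, reduced by one if it is marked. Lemma 2 gives $\sum w_0\ge p+1$.

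Call a component a *mixed triple* if it has three vertices and consists of one edge from each signal. Denote its middle slice by $t$, the end used by $x$ by $h$, and the other end by $h'$. By (4), $x'_t\perp x'_{h'}$, and hence $\tilde x_t\perp\tilde x_{h'}$. Since $g_{h'}=-\tilde x_{h'}$,

$$\langle g_t,g_{h'}\rangle=\langle x_t,g_{h'}\rangle.$$

If the triple is unmarked, this number is non-zero. Then $E$ meets, in positive measure, the side of the cut on which $x_t$ is supported. That side has the form $[0,a)$ or $[a,1)$, and $x_h$ vanishes on it.

Among the sides obtained from all unmarked mixed triples, choose $f_1\in E$ in the shortest one of the first form and $f_2\in E$ in the shortest one of the second form. If a form does not occur, choose the point anywhere in $E$. In every unmarked mixed triple, $x_h$ now vanishes at $f_1$ or at $f_2$.

For $i=1,2$, let $w_i$ count the vertices of the component that lie in $I(\mathbf x(f_i))\cup S'$. By (13), $\sum w_i\ge p+1$. Define $w_3,w_4$ in the same way from $\mathbf g'$, with the roles of the two signals exchanged. The marked components do not change, because $\mathbf g$ and $\mathbf g'$ have the same Gram matrix.

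We claim that a component with $\mu$ bands satisfies

$$W:=w_0+\tfrac12(w_1+w_2+w_3+w_4)\le4\mu.$$

If it has at most $\mu$ vertices, then $W\le3\mu$. If $\mu\ge3$, then $W\le3(\mu+1)\le4\mu$. It remains to consider $\mu\le2$ with $\mu+1$ vertices. Up to exchanging the signals, there are four cases.

| Component | $w_0$ | $w_1+w_2$ | $w_3+w_4$ | $W$ |
|---|---|---|---|---|
| One edge of $x$, which is marked by (4) | $1$ | $\le2$ | $\le4$ | $\le4$ |
| Two edges of $x$ | $\le3$ | $\le4$ | $\le6$ | $\le8$ |
| Marked mixed triple | $2$ | $\le6$ | $\le6$ | $\le8$ |
| Unmarked mixed triple | $3$ | $\le5$ | $\le5$ | $\le8$ |

This proves the claim. Summing over the components gives $3(p+1)\le8N$, which contradicts $p\ge\lfloor8N/3\rfloor$. ∎

## 6. CONCLUSIONS

In this paper, we determined the cost of replacing the continuum of equations in blind multi-band reconstruction by one matrix of moments. For slices of width $B$, a guarantee that covers all signals and all universal patterns requires exactly $\lfloor N/d\rfloor$ cosets beyond the minimal $2N$ when moments of order $2d$ are used. The excess comes from chains of at least $d$ bands that straddle consecutive slice boundaries. In particular, the method of [1] works with $3N$ cosets, and its fourth-order version reaches the minimal rate for bands that are at least $B$ apart.

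For the correlation matrix alone and $L\ge5N$, the best universal pattern needs between $\lfloor5N/2\rfloor$ and $\lfloor8N/3\rfloor$ cosets. These bounds agree for $N=1,2,4$, but we have not closed the gap in general. We also give no efficient algorithm for fewer than $3N$ cosets, and no analysis of noise.

## 7. REFERENCES

[1] M. Mishali and Y. C. Eldar, "The continuous joint sparsity prior for sparse representations: Theory and applications," in *Proc. IEEE CAMSAP*, 2007.

[2] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, no. 3, 2009. arXiv:0709.1563.

[3] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

[4] M. Mishali and Y. C. Eldar, "From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, 2010.

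[5] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, no. 12, 2006.

[6] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, no. 2, 2012.

[7] Z. Song, J. Yang, H. Zhang and Y. Gao, "Approaching sub-Nyquist boundary: Optimized compressed spectrum sensing based on multicoset sampler for multiband signal," *IEEE Trans. Signal Process.*, vol. 70, pp. 4225–4238, 2022.

[8] D. Xiao and J. Wang, "Sub-Nyquist sampling for reaching theoretical minimal sampling rate boundary," arXiv:2604.24434, 2026.

[9] R. Vidal, Y. Ma and S. Sastry, "Generalized principal component analysis (GPCA)," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 27, no. 12, 2005.

[10] B. Porat and B. Friedlander, "Direction finding algorithms based on high-order statistics," *IEEE Trans. Signal Process.*, vol. 39, no. 9, 1991.

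[11] R. Venkataramani and Y. Bresler, "Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals," *IEEE Trans. Inform. Theory*, vol. 46, pp. 2173–2183, 2000.

[12] T.-J. Shan, M. Wax and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, no. 4, 1985.

[13] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

[14] J. Agler, J. W. Helton, S. McCullough and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern," *Linear Algebra Appl.*, vol. 107, 1988.

[15] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, vol. 41, 1936.
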